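# Extreme-value copula likelihoods have no bad stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible extreme-value copulas are fitted by local optimization of a likelihood that is not concave and may have several maxima. We prove that local optimization suffices whenever the model is a convex set of Pickands functions. In any dimension, all stationary points of the likelihood simultaneously satisfy an oracle inequality in total variation. The bound is nonasymptotic, allows misspecification, and requires neither a good starting point nor bounds on the candidate densities. It also holds for the pairwise likelihood, with constants free of the dimension, and for the bivariate likelihood of the ratio $\log U/\log(UV)$. As an application, gradient ascent over an unconstrained spline parameter, started anywhere and stopped by an explicit rule, returns a valid extreme-value copula that attains the minimax rate up to logarithmic factors. The proof views Khoudraji's device as a Markov semigroup and applies the Poisson Poincaré inequality to a truncated likelihood ratio.

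*Keywords:* extreme-value copula, Khoudraji's device, nonconvex optimization, oracle inequality, semiparametric model

## 1. Introduction

A $d$-variate extreme-value copula (EVC) can be written as
$$C_A(u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\},\qquad \ell(x)=|x|\,A(x/|x|),$$
where $|x|=\sum_jx_j$. The Pickands function (PF) $A$ is determined by a spectral measure $\mathcal H$ on the unit simplex:
$$A(t)=\int\max_j t_jw_j\,d\mathcal H(w),\qquad \int w_j\,d\mathcal H(w)=1\quad(j=1,\dots,d).\tag{1}$$

PFs form a convex set. So do the bivariate polynomial and spline models [9, 3], and max-mixtures of fixed components. The log-likelihood, however, is not concave on these sets. An optimizer only delivers an approximately stationary point, to which theory for the global maximum does not apply.

**Related work.** Fernández Serrano [8] maps an unconstrained spline to a bivariate PF and fits it by gradient optimization of the likelihood of $Z=\log U/\log(UV)$, the variable studied by Capéraà et al. [2]. His simulations give small errors in total variation distance (TVD), although every run starts from the null spline. He argues on empirical grounds that a distant start is no obstacle. This paper asks when that is a theorem.

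Dombry et al. [6] prove that regular parametric max-stable models have *some* efficient sequence of local maxima. Under further conditions they treat the global maximum. Huser et al. [10] give a stochastic EM algorithm, and Padoan et al. [16] develop the pairwise likelihood. Padoan and Rizzelli [17] prove nonparametric Bayesian consistency. None of these results controls an arbitrary stationary point.

The closest results on the shape of a likelihood concern other models. Zhang and Shaby [21] treat the three-parameter univariate extreme-value law. Zwiernik et al. [22] show that linear Gaussian covariance models have a concave region containing a suitable starting point. The strategy of controlling all stationary points through a gradient inequality appears in Loh and Wainwright [14] and Mei et al. [15].

Our proof uses Khoudraji's device [12]. The associated semigroup, and the Poincaré inequality that max-stable laws inherit from the Poisson process, are studied by Costacèque-Cecchi and Decreusefond [4]. To our knowledge, their consequences for the likelihood are new.

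**Goals.** We establish the following for convex models.

- In every dimension, the expected score at any candidate points towards the true PF.
- In finite samples, every approximately stationary point has squared TVD of order $K/n$ plus the approximation error, up to logarithms. Here $K$ is the number of parameters.
- An unconstrained parametrization and a stopping rule produce such a point from any start.

**Outline.** Section 2 sets up the models, the population inequality and the algorithm. Section 3 contains the finite-sample results. Sections 4 and 5 discuss their scope and conclude. All proofs are in Appendix A.

## 2. Method

We describe in turn (i) the models, (ii) their population likelihood and (iii) the estimation procedure.

### 2.1. Construction

Let $d\ge2$. For nonempty $B\subset[d]=\{1,\dots,d\}$, put $\ell_B=(-1)^{|B|-1}\partial_B\ell\ge0$, where $\partial_B$ differentiates once in each coordinate of $B$.

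**Definition 1.** A PF is *regular* if, on $(0,\infty)^d$, all $\ell_B$ exist and are continuous and all $\ell_{\{j\}}$ are positive. A *convex model of dimension $K\ge1$* is a convex set $\mathcal M$ of regular PFs whose affine dimension is at most $K$.

If $A$ is regular and $U\sim C_A$, then $X=-\log U$ has the positive density
$$p_A(x)=e^{-\ell(x)}\sum_{\pi}\prod_{B\in\pi}\ell_B(x),\tag{2}$$
where $\pi$ runs over the partitions of $[d]$. The log-likelihood of a sample is $\mathcal L_n(A)=\sum_i\log p_A(X_i)$.

**Example 1.** Let $d=2$ and $w=2t-1$. The functions $A_u(t)=1-u(1-0.49w^2-0.51w^4)$, for $0\le u\le1/8$, form a convex model. At the observation $x=(1/2,1/2)$, the log-likelihood is $u-1+\log(1-1.02u+u^2)$. Its derivative is negative at $0$ and positive at $1/8$, so both endpoints are strict local maxima.

Convex models can be parametrized without constraints. Take continuous probability densities $\varphi_1,\dots,\varphi_K$ on the simplex whose sum is positive in its interior, such as normalized B-splines. Let $m_k\in\mathbb R^d$ be their mean vectors. Assume that the $m_k$ span $\mathbb R^d$ and that $\sum_k\lambda^\circ_km_k=\mathbf 1$ for some positive weights $\lambda_k^\circ$.

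For $\theta\in\mathbb R^K$, let $\beta(\theta)$ minimize the strictly convex, coercive function $\sum_k\{e^{\theta_k+\beta\cdot m_k}-\lambda_k^\circ\,\beta\cdot m_k\}$. Set
$$\lambda_k(\theta)=e^{\theta_k+\beta(\theta)\cdot m_k}.\tag{3}$$
The first-order condition is $\sum_k\lambda_k(\theta)m_k=\mathbf 1$. Hence the spectral density $\sum_k\lambda_k(\theta)\varphi_k$ satisfies (1) and defines a regular PF $A_\theta$. Every admissible positive weight vector is attained, so $\{A_\theta:\theta\in\mathbb R^K\}$ is a convex model.

### 2.2. Properties

The score at $A$ in the direction of $A^*$ is
$$s_{A,A^*}(x)=\frac{d}{dt}\log p_{(1-t)A+tA^*}(x)\Big|_{t=0^+}.$$
Two terms of (2), evaluated at $A^*$, will determine our constants:
$$\kappa=\int e^{-\ell^*}\ell^*_{[d]}\,dx,\qquad \kappa'=\int e^{-\ell^*}\prod_j\ell^*_{\{j\}}\,dx>0.$$
They are the probabilities that the $d$ maxima come from a single event and from $d$ different events. Define
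$$\gamma(A^*)=\max\{c_0\kappa,\;c_1(d,\kappa')\}\in(0,1].$$
Here $c_0>0$ is an absolute constant, and $c_1(d,\cdot)$ is positive and nondecreasing. Both come from Lemma 2 in the appendix.

For $d=2$ we have $\kappa+\kappa'=1$, so $\gamma$ is bounded below by an absolute constant. In general, $\kappa$ is the concurrence probability of [7]. For a Gumbel copula with parameter $\vartheta>1$, it has order $d^{-1/\vartheta}$.

**Theorem 1.** *For all regular PFs $A$ and $A^*$,*
$$\int s_{A,A^*}\,p_{A^*}\,dx\ \ge\ \gamma(A^*)\,d_{TV}^2(C_A,C_{A^*}).$$
*Thus, in a convex model containing the true PF, no other point satisfies the population first-order conditions for a maximum.*

**Remark 1.** Khoudraji's device explains the sign. If $X\sim p_A$ and $X^*\sim p_{A^*}$ are independent, the componentwise minimum of $X/(1-t)$ and $X^*/t$ has PF $(1-t)A+tA^*$. Moving along the segment therefore applies a Markov kernel that fixes $p_{A^*}$, and this cannot increase the Kullback–Leibler divergence from $p_{A^*}$.

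### 2.3. Estimation

**Definition 2.** A PF $A\in\mathcal M$ is *$\varepsilon$-stationary* for an objective $\mathcal L_n$ if
$$\frac d{dt}\mathcal L_n\big((1-t)A+tA'\big)\Big|_{t=0^+}\le n\varepsilon\quad\text{for all }A'\in\mathcal M.$$

Local maxima and interior critical points, including saddle points, are $0$-stationary.

**Algorithm 1** (Unconstrained estimation). For the model (3):

1. Form the penalized log-likelihood $\Phi(\theta)=\mathcal L_n(A_\theta)+\sum_k\log\lambda_k(\theta)$.
2. From any $\theta\in\mathbb R^K$, run gradient ascent with Armijo backtracking.
3. Stop when $\max_k|\partial\Phi/\partial\theta_k|\le1$, and return $A_\theta$.

**Proposition 1.** *Algorithm 1 terminates. Any $\theta$ satisfying its stopping rule, however obtained, gives a $(2K/n)$-stationary PF.*

## 3. Results

Throughout, $U_1,\dots,U_n$, with $n\ge2$, is a random sample from an arbitrary copula $C_0$, and $X_i=-\log U_i$. The copula $C_0$ need not be an EVC. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $M$ for absolute constants. A supremum over an empty set of stationary points is zero, and expectations are outer expectations where needed.

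### 3.1. Full likelihood

This is our main result.

**Theorem 2.** *Let $\mathcal M$ be a convex model of dimension $K$. For $\varepsilon\ge0$, let $\mathcal S_\varepsilon$ be the set of all $\varepsilon$-stationary points of $\mathcal L_n$. Then, for every $A^*\in\mathcal M$,*
$$\mathbb E\sup_{A\in\mathcal S_\varepsilon}d_{TV}^2(C_A,C_0)\le\frac{M\,d^2\log^6(dn)}{\gamma(A^*)}\Big\{\mathrm{KL}(C_0\|C_{A^*})+\frac Kn+\varepsilon\Big\}.$$

The constant involves only the reference $A^*$. The other members of $\mathcal M$ may be arbitrarily close to singular, and their likelihood ratios may be unbounded. For $d=2$, the constant is absolute.

In a fixed, correctly specified model, the multiple maxima of Example 1 eventually disappear.

**Corollary 1.** *Let $\mathcal M$ be a compact convex model, and let $C_0=C_{A_0}$ with $A_0$ in its relative interior. With probability tending to one, $\mathcal L_n$ has exactly one $0$-stationary point in $\mathcal M$, namely its global maximizer.*

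### 3.2. Pairwise likelihood

For large $d$, one usually maximizes $\sum_{j<k}\varpi_{jk}\mathcal L_n^{jk}$, where $\mathcal L^{jk}_n$ is the log-likelihood of the pair $(j,k)$ [16]. We take the weights to be nonnegative with sum one.

**Corollary 2.** *Let $\mathcal M$ be a convex model of dimension $K$ whose bivariate margins are regular. Let $\mathcal S_\varepsilon$ refer to the pairwise likelihood. Then, for every $d$,*
$$\mathbb E\sup_{A\in\mathcal S_\varepsilon}\sum_{j<k}\varpi_{jk}\,d^2_{TV}(C_A^{jk},C_0^{jk})\le M\log^6 n\,\Big\{\inf_{A^*\in\mathcal M}\sum_{j<k}\varpi_{jk}\mathrm{KL}(C_0^{jk}\|C_{A^*}^{jk})+\frac Kn+\varepsilon\Big\}.$$

### 3.3. Likelihood of the ratio

For $d=2$, the likelihood in [8] is that of $Z=X_1/(X_1+X_2)$, whose distribution function is $z+z(1-z)A'(z)/A(z)$. The kernel of Remark 1 does not act on $Z$ alone, so this case needs a separate proof.

**Theorem 3.** *Let $\mathcal M$ be a bivariate convex model of dimension $K$. Let $\mathcal S_\varepsilon$ refer to the likelihood of $Z$. Then*
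$$\mathbb E\sup_{A\in\mathcal S_\varepsilon}d_{TV}^2(C_A,C_0)\le M\log^4 n\,\Big\{\inf_{A^*\in\mathcal M}\mathrm{KL}(C_0\|C_{A^*})+\frac Kn+\varepsilon\Big\}.$$

The conclusion concerns the whole copula, although only $Z$ is fitted.

### 3.4. Splines

Fix $\alpha>0$ and $b>d$. Let $\mathcal C$ consist of the EVCs whose spectral measure has a density $\eta\ge1/b$ with $\alpha$-Hölder norm at most $b$, relative to the uniform law on the simplex. In (3), use the tensor-product B-splines of degree $\lceil\alpha\rceil$ and mesh $h\asymp n^{-1/(2\alpha+d-1)}$, restricted to the simplex and normalized.

**Corollary 3.** *For any starting point, even one depending on the data, the output $\hat A$ of Algorithm 1 satisfies*
$$\sup_{C_0\in\mathcal C}\mathbb E\,d_{TV}(C_{\hat A},C_0)=O\big(n^{-\alpha/(2\alpha+d-1)}\log^3n\big).$$
*The maximal risk over $\mathcal C$ of any estimator is at least of order $n^{-\alpha/(2\alpha+d-1)}$.*

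## 4. Discussion

Theorem 2 does not follow from Theorem 1 by a law of large numbers. The score is unbounded above, so its positive mean could come from a set too small to be sampled. The core of the proof shows that a *truncated* score still has positive mean, and that this mean controls its variance.

There are three limitations. The margins are assumed known. We have not optimized the logarithmic factors, and for $d\ge3$ we do not know whether $\gamma$ can be replaced by a constant depending only on $d$. Finally, convexity is needed to make $A^*-A$ a feasible direction. The spline family of [8] is nonlinear in $A$, so our results cover its likelihood but not that family. Construction (3) is a convex substitute that remains unconstrained and works in every dimension.

## 5. Conclusions

Over a convex set of PFs, local optimization of the EVC likelihood is statistically sufficient, despite the lack of concavity. Every approximately stationary point of the full, pairwise or ratio likelihood satisfies an oracle inequality. With splines, unconstrained gradient ascent from any start yields a valid EVC at the minimax rate up to logarithms.

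## Appendix A. Proofs

The symbol $\lesssim$ hides absolute constants unless stated otherwise. Put $\langle u\rangle=\min(u^2,1)$, so that $\langle u+v\rangle\le2\langle u\rangle+2\langle v\rangle$. Let $[u]_R$ be the truncation of $u$ to $[-R,R]$, and let $P_n$ be the empirical measure. We use four standard facts.

- **(F1)** For a Poisson process $\Psi$ with intensity $\mu$ and a bounded functional $F$, $\operatorname{Var}F(\Psi)\le\int\mathbb E\{F(\Psi+\delta_z)-F(\Psi)\}^2\mu(dz)$ [13, Theorem 18.7].
- **(F2)** Suppose a class of sets cuts at most $\mathcal N$ subsets from any $2n$ points, and put $\epsilon=(\log\mathcal N+u+1)/n$. With probability at least $1-e^{-u}$, every set $E$ in the class satisfies $|P_nE-PE|\lesssim\sqrt{\epsilon PE}+\epsilon$ [1, Theorem 5.1].
- **(F3)** Any $N$ polynomials of degree at most $m$ in $k$ variables have at most $(MmN)^k$ sign patterns [20].
- **(F4)** $\mathbb E_{P'}Y\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^Y$.

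### A.1. The truncated score

Fix regular $A$ and $A^*$. Write $p=p_{A^*}$, $q=p_A$ and $s=s_{A,A^*}$. In this subsection, $P$ and $\mathbb E$ refer to $X\sim p$.

For $S\subset[d]$, let $p_S=(-1)^{|S|}\partial_Se^{-\ell^*}$. This is (2) with the sum taken over partitions of $S$, and $p_\emptyset=e^{-\ell^*}$. Define $q_S$ likewise, and set
$$G_S=\log\frac{q_S}{p_S},\qquad G=G_{[d]},\qquad\omega_B=\frac{\ell_B^*\,p_{B^c}}p\in[0,1],\qquad N^*=\sum_{B\neq\emptyset}\omega_B.$$
Then $N^*\in[1,d]$ is the mean number of blocks when partitions are weighted as in (2). Define $N$ in the same way from $q$.

Let $D$ be the derivative along rays, $DF(x)=\frac d{du}F(e^ux)|_{u=0}$. Since $\ell_B$ is homogeneous of degree $1-|B|$,
$$D\log p=N^*-\ell^*-d,\qquad DG=(N-\ell)-(N^*-\ell^*),\qquad|DG|\le d+|x|.\tag{4}$$
Differentiating (2) along the segment gives
$$s=\ell-\ell^*-N+\sum_B\frac{\ell_B^*q_{B^c}}q=\sum_B\omega_B\big(e^{G_{B^c}-G}-1\big)-DG,\qquad s\ge-d-|x|.\tag{5}$$

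Given $\Lambda\ge1$, put
$$L=d\Lambda,\qquad T=300L,\qquad R=4dT,\qquad\xi=L^2e^{-\Lambda/4}.$$
Any vector with standard exponential margins has $\mathbb Ee^{3|X|/(4d)}\le4$, by Jensen's inequality. Hence it satisfies
$$\mathbb E\big[(d+|X|)^2\,\mathbf 1\{|X|>L/2\}\big]\lesssim\xi.\tag{6}$$

The first lemma bounds a derivative through analyticity, in the spirit of the Gaussian mixture bounds of [11].

**Lemma 1.** *For every real $c$, $\ \mathbb E(DG)^2\lesssim L^2\Lambda^2\,\mathbb E\langle G-c\rangle+\xi$.*

*Proof.* Fix $x$ with $|x|\le L$. We have $N(e^ux)=\sum_{k=1}^dka_ke^{ku}/\sum_{k=1}^da_ke^{ku}$ with $a_k\ge0$. For complex $|u|\le1/d$, the arguments of the $e^{ku}$ lie in $[-1,1]$. So this ratio is analytic and bounded by $2d$ there, and the same holds for $N^*$.

By (4), $\psi(v)=G(e^{v/(8L)}x)-c$ therefore extends analytically to $|v|\le8$, with $|\psi'|\le1$. Its Taylor polynomial $Q$ of degree $J=\lceil\Lambda\rceil$ satisfies $|\psi-Q|,|\psi'-Q'|\le2\cdot8^{-J}$ on $[-1,1]$. Expansion in Legendre polynomials gives $\int_{-1}^1(1-v^2)Q'^2\le J(J+1)\int_{-1}^1Q^2$. We conclude that
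$$\int_{-1/2}^{1/2}\psi'^2\lesssim J^2\int_{-1}^1\langle\psi\rangle+J^264^{-J}.$$
Indeed, if $|\psi(0)|\le2$, then $\psi^2\le9\langle\psi\rangle$ on $[-1,1]$. Otherwise $\langle\psi\rangle=1\ge\psi'^2$ there.

Integrate this inequality against $p(x)\mathbf 1\{|x|\le L\}$ and substitute $x\mapsto e^{v/(8L)}x$. By (4), the substitution changes the weight by a factor bounded above and below. This bounds the contribution of $\{|X|\le L/2\}$ to $\mathbb E(DG)^2$, and (6) bounds the rest. ∎

**Lemma 2.** *The truncated score $f=[s]_R$ satisfies*
$$\gamma(A^*)\,d_{TV}^2(C_A,C_{A^*})\le\mathbb Ef+M\xi,\qquad\mathbb Ef^2\le Md^2\Lambda^4(\mathbb Ef+M\xi).$$

*Proof.* **Step 1: adding a point.** The vector $X$ is the componentwise minimum of a Poisson process on $(0,\infty]^d$ whose intensity satisfies $\mu\{z:z_j\le x_j\text{ for some }j\}=\ell^*(x)$. By inclusion–exclusion,
$$\mu(z_B\in dx_B,\ z_{B^c}>x_{B^c})=\ell_B^*(x)\,dx_B.$$
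For a function $\Xi(y,x)$, define the average
$$\overline\Xi_B(x)=\frac1{p_{B^c}(x)}\int_{y_B>x_B}\Xi(y,x)\,p(y)\,dy_B,\qquad y_{B^c}=x_{B^c}.$$
Splitting according to the set $B$ of coordinates lowered by a new point $z$ gives, for bounded $\Xi$,
$$\int\mathbb E\big[\Xi(X,X\wedge z)\mathbf 1\{X\wedge z\ne X\}\big]\mu(dz)=\mathbb E\sum_B\omega_B\overline\Xi_B.$$

Write $\delta F(y,x)=F(y)-F(x)$. Let $F$ be bounded and locally Lipschitz along rays, with $DF$ integrable. Then
$$\operatorname{Var}F\le\mathbb E\sum_B\omega_B\overline{(\delta F)^2}_B,\qquad\mathbb E\sum_B\omega_B\overline{\delta F}_B=\mathbb E[F(\ell^*-N^*)]=\mathbb E\,DF.\tag{7}$$
The inequality is (F1). The last equality is integration by parts along rays, using (4) and the vanishing of $r^dp(rx)$ as $r\to0$ and $r\to\infty$. Integrating $q$ over $y_B>x_B$ also gives, almost everywhere,
$$e^{G_{B^c}-G}=\overline{e^{\delta G}}_B.\tag{8}$$

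**Step 2: a pointwise bound.** Let $c$ be a median of $G$. Put
$$F=[G-c]_T,\qquad\mathcal O=\{|G-c|>T/2\},\qquad\chi(u)=\min(u^2,|u|).$$
We claim that
$$e^{\delta G}-1+\mathbf 1_{\mathcal O}(x)\ge\delta F+\chi(\delta F)/3.\tag{9}$$
If $\delta G\ge\delta F$, this follows from $e^u-1\ge u+\chi(u)/3$. Otherwise $\delta G<\delta F\le0$, because $\delta F$ lies between $0$ and $\delta G$. The right side is then nonpositive, which suffices for $x\in\mathcal O$. For $x\notin\mathcal O$ we must have $F(y)=-T$. Then $\delta F\le-T/2$, and the right side is at most $-1$. This proves (9).

Define
$$r_B=\min(e^{G_{B^c}-G}-1,\,3T),\qquad a_B=r_B+\mathbf 1_{\mathcal O}-\overline{\delta F}_B,\qquad W=\mathbb E\sum_B\omega_Ba_B.$$
The right side of (9) is at most $3T$. Averaging (9) and using (8) therefore gives
$$\tfrac13\,\overline{\chi(\delta F)}_B\le a_B\le6T.\tag{10}$$

Both $F$ and $F_1=[F]_1$ have median zero, so their second moments are at most twice their variances. Moreover, $(\delta F)^2\le2T\chi(\delta F)$ and $(\delta F_1)^2\le2\chi(\delta F)$. Thus (7) and (10) yield
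$$\mathbb E\langle G-c\rangle\le12W,\qquad P(\mathcal O)\le4\,\mathbb EF^2/T^2\le48W/T.\tag{11}$$

**Step 3: moments.** Let $\tilde s=\sum_B\omega_Br_B-DG$. By (5), $\tilde s\le s$. Since $DF=DG$ outside $\mathcal O$, (7), (6) and (11) give
$$\mathbb E\tilde s=W-\mathbb E[N^*\mathbf 1_{\mathcal O}]+\mathbb E[DF-DG]\ge W-3L\,P(\mathcal O)-O(\xi)\ge W/2-O(\xi).$$
By (10), $r_B^2\lesssim Ta_B+\mathbf 1_{\mathcal O}$. Cauchy–Schwarz, Lemma 1 and (11) then give
$$\mathbb E\tilde s^2\le2d\,\mathbb E\sum_B\omega_Br_B^2+2\,\mathbb E(DG)^2\lesssim L^2\Lambda^2W+\xi.$$

Put $\tilde f=[\tilde s]_R$, so that $0\le f-\tilde f\le2R$. As $\tilde s\le3dT+d+|x|$, (6) gives $\mathbb E\tilde f\ge W/2-O(\xi)$. Hence, for $M$ large,
$$\mathbb Ef+M\xi\ge W/2+\xi.\tag{12}$$
Since $R\lesssim L^2$,
$$\mathbb Ef^2\le2\,\mathbb E\tilde s^2+4R\,\mathbb E(f-\tilde f)\lesssim L^2\Lambda^2(\mathbb Ef+M\xi).$$
This is the second assertion.

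**Step 4: reduction to the median.** We have
$$d_{TV}^2=\{\mathbb E(1-e^G)_+\}^2\le\mathbb E\langle G\rangle\lesssim W+\langle c\rangle.$$
By (12), it remains to show that $\kappa\langle c\rangle\lesssim W$, and that $\langle c\rangle\lesssim W$ with a constant depending on $d$ and $\kappa'$.

Splitting according to whether $|\delta F|\le1$ gives $\langle\overline{\delta F}_B\rangle\le4\,\overline{\chi(\delta F)}_B$. Hence $\langle G_{B^c}-G\rangle\lesssim\langle r_B\rangle\lesssim a_B+\mathbf 1_{\mathcal O}$. With (11), this shows that
$$\mathbb E\big[\omega_B\langle G_{B^c}-c\rangle\big]\lesssim W\quad\text{for each }B.\tag{13}$$

Write $X=rv$ with $\ell^*(v)=1$. Given $v$, the density of $r$ is
$$\sum_{k=1}^dw_k(v)\,\frac{r^{k-1}e^{-r}}{(k-1)!},$$
where the $k$th term collects the partitions with $k$ blocks. In particular, $\mathbb Ew_1=\kappa$ and $\mathbb Ew_d=\kappa'$. Put $\beta=1-\ell(v)$, so that $|\beta|\le d$.

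**Step 5: one block.** Take $B=[d]$ in (13). As $G_\emptyset(rv)=\beta r$, we obtain
$$\mathbb E\Big[w_1\int_0^\infty\langle\beta r-c\rangle e^{-r}dr\Big]\lesssim W.$$
The identity $c=(2\beta r-c)-2(\beta r-c)$, used for $1\le r\le2$, shows that the integral is $\gtrsim\langle c\rangle$. Thus $\kappa\langle c\rangle\lesssim W$.

**Step 6: $d$ blocks.** Constants in this step depend on $d$ and on a lower bound for $\kappa'$. Work on the event $\{w_d\ge\kappa'/2\}$, which has probability at least $\kappa'/2$. Let $S$ be $[d]$ or $[d]\setminus\{j\}$, and put
$$I_S=\int_1^2\langle G_S(rv)-c\rangle\,dr.$$
The partition into singletons contributes to every $\omega_{\{j\}}$. So (11) and (13) show that the expectation of $I_S$ on this event is $\lesssim W$.

We can write $G_S(rv)-c=\beta r+\log\{Q(r)/Q^*(r)\}$, where $Q$ and $Q^*$ are polynomials of degree $|S|$ with nonnegative coefficients and $Q^*(1)=1$. The leading coefficient of $Q^*$ is at least $w_d/(d-1)!$; for $S\ne[d]$ this uses $\ell^*_{\{j\}}p_S\le p$. The logarithm of the ratio of the leading coefficients is $t_S-c$, where
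$$t_S=\sum_{i\in S}\log\{\ell_{\{i\}}(v)/\ell^*_{\{i\}}(v)\}.$$

We claim that $\langle t_S-c\rangle\lesssim I_S$. We may assume that $I_S$ is small. The function $r\mapsto G_S(rv)$ is $2d$-Lipschitz on $[1,2]$, so then $|G_S-c|\le1$ there. Consequently $(\beta,Q,Q^*)$ lies in a fixed compact set, and $\|e^{\beta r}Q-Q^*\|^2\lesssim I_S$ in $L^2[1,2]$. On that compact set,
$$|\beta|+\|Q-Q^*\|\lesssim\|e^{\beta r}Q-Q^*\|.\tag{14}$$

To see (14), suppose the ratio of its right side to its left side tends to zero along a convergent sequence. The limit satisfies $e^{\beta r}Q=Q^*\neq0$, which forces $\beta=0$ and $Q=Q^*$. Dividing by the left side and passing to a subsequence gives $\dot\beta\,rQ^*+\dot Q=0$, with $(\dot\beta,\dot Q)\ne0$ and $\deg\dot Q\le|S|$. This is impossible, because $rQ^*$ has degree $|S|+1$. So (14) holds, and comparing leading coefficients proves the claim.

Finally, $\sum_jt_{[d]\setminus\{j\}}=(d-1)t_{[d]}$. Therefore
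$$c=(d-1)(t_{[d]}-c)-\sum_j(t_{[d]\setminus\{j\}}-c).$$
Thus $\langle c\rangle\lesssim\sum_SI_S$ on our event. Taking expectations gives $\langle c\rangle\lesssim W$. ∎

*Proof of Theorem 1.* Let $\Lambda\to\infty$ in Lemma 2. Then $\xi\to0$. By (5), the negative part of $s$ is integrable, so $\mathbb Ef\to\mathbb Es$. ∎

### A.2. Stationary points

*Proof of Proposition 1.* By the implicit function theorem, $\Phi$ is smooth. It is invariant under adding $(b\cdot m_k)_k$ to $\theta$, for any $b\in\mathbb R^d$, and $\theta$ equals $\log\lambda(\theta)$ modulo these directions.

Since $\sum_k\lambda_k=d$ and $\mathcal L_n$ is bounded above, $\log\lambda$ is bounded on each superlevel set of $\Phi$. The gradient is orthogonal to the invariant directions, so the iterates stay in a compact set. Armijo ascent then drives the gradient to zero, and the algorithm terminates.

Differentiating (3) and the constraint gives
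$$\frac{\partial\Phi}{\partial\theta_k}=1+\lambda_kg_k,\qquad g_k=\frac{\partial\mathcal L_n}{\partial\lambda_k}-\nu\cdot m_k,$$
for a vector $\nu$ that does not depend on $k$. The stopping rule says that $-2\le\lambda_kg_k\le0$. Any admissible $\lambda'$ has $\sum_k(\lambda_k'-\lambda_k)m_k=0$. The derivative of $\mathcal L_n$ towards $\lambda'$ is therefore $\sum_k(\lambda'_k-\lambda_k)g_k\le2K$. ∎

**Lemma 3.** *For each $x$, let $s_\theta(x)$ be a ratio of polynomials of degree at most $m$ in $\theta\in\Theta\subset\mathbb R^K$, with positive denominator. Let $V\ge R\ge1$, and suppose that $f_\theta=[s_\theta]_R$ satisfies $Pf_\theta^2\le V(Pf_\theta+\xi)$ for all $\theta$. Then, for a sample from any law $P'$,*
$$\mathbb E\sup_\theta(Pf_\theta-2P_nf_\theta)_+\le\xi+MV\log(nR)\Big\{\frac{K\log(mn)}n+\mathrm{KL}(P'\|P)\Big\}.$$

*Proof.* First sample from $P$. Apply (F2) and (F3) to the sets $\{\pm s_\theta>t\}$, with $\epsilon\asymp\{K\log(mn)+u\}/n$. Integrate over $0<t<R$, using the trivial bound for $t\le1/n$. With probability at least $1-e^{-u}$, every $f=f_\theta$ satisfies
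$$Pf-P_nf\le M\int_{1/n}^R\sqrt{\epsilon P(|f|>t)}\,dt+MR\epsilon\le\frac{Pf^2}{2V}+M'V\epsilon\log(nR).$$
The second step uses $M\sqrt{\epsilon\pi}\le t\pi/V+M^2V\epsilon/t$ with $\pi=P(|f|>t)$.

By the variance hypothesis, the supremum $Y$ in the statement is then at most $\xi+2M'V\epsilon\log(nR)$. Thus $P^{\otimes n}(Y>y_0+bu)\le e^{-u}$, where $b\asymp V\log(nR)/n$ and $y_0=\xi+bK\log(mn)$. It follows that $e^{(Y-y_0)/(2b)}$ has mean at most $2$ under $P^{\otimes n}$. Now apply (F4) to the product laws. ∎

*Proof of Theorem 2.* Take $\Lambda=16\log(dn)$, so that $\xi\lesssim1/n$. Let $P$ have density $p_{A^*}$ and put $f_A=[s_{A,A^*}]_R$. In affine coordinates on $\mathcal M$, the score is rational of degree at most $d+1$. By Lemma 2, Lemma 3 applies with $V\asymp d^2\Lambda^4$ and with $M\xi$ in place of $\xi$.

If $A\in\mathcal S_\varepsilon$, then $P_ns_{A,A^*}\le\varepsilon$. By (5), $P_nf_A\le\varepsilon+e_n$, where $e_n=P_n[(d+|x|)\mathbf 1\{|x|>L\}]$. The data have exponential margins, so (6) gives $\mathbb Ee_n\lesssim\xi$. By Lemma 2,
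$$\gamma(A^*)\sup_{A\in\mathcal S_\varepsilon}d_{TV}^2(C_A,C_{A^*})\le\sup_{A\in\mathcal M}(Pf_A-2P_nf_A)_++2\varepsilon+2e_n+M\xi.$$
Take expectations and use Lemma 3. The triangle inequality and Pinsker's inequality then replace $C_{A^*}$ by $C_0$. ∎

*Proof of Corollary 1.* By Theorem 2 with $A^*=A_0$, all stationary points converge to $A_0$ in probability, uniformly. This holds in TVD, and hence in affine coordinates.

Each $\ell_B(x)$ is affine and nonnegative on a coordinate ball around $A_0$. On the ball of half that radius, its gradient is therefore bounded by a constant times $\ell_B(x)$. By (2), the second and third derivatives of $\log p_A(x)$ are bounded there, uniformly in $x$.

The Hessian of $\mathcal L_n/n$ at $A_0$ converges to minus the Fisher information. This matrix is nonsingular: integrating a null score over orthants shows that $e^{-\ell}$ has zero derivative in the corresponding direction. Hence, with probability tending to one, $\mathcal L_n$ is strictly concave on a fixed ball around $A_0$, which then contains at most one stationary point. The global maximizer exists and is stationary. ∎

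*Proof of Corollary 2.* Apply Lemmas 2 and 3 to each pair, where $d=2$ and $\gamma$ is bounded below by an absolute constant. Average the resulting inequalities with the weights $\varpi_{jk}$. Stationarity bounds the weighted average of the empirical scores by $\varepsilon$. Conclude as for Theorem 2. ∎

### A.3. Likelihood of the ratio

*Proof of Theorem 3.* Use the variable $\zeta=\log\{Z/(1-Z)\}$, which changes no score. Put $k(\zeta)=\ell(e^\zeta,1)$. The distribution function of $\zeta$ is $H=(\log k)'$. Convexity of $\ell$ gives $k''\ge k'$. So the density $h=H'$ satisfies the classical inequality $h\ge H(1-H)>0$; see [18].

Let stars refer to $A^*$, and take expectations under $h^*$. Put
$$\rho=k^*/k\in[1/2,2],\qquad\Delta=H^*-H,\qquad v=H^*(1-H^*),\qquad g=h/h^*.$$
We have $\rho'=\rho\Delta$, and the derivative of $h$ towards $A^*$ is $\rho''$. The score is therefore
$$s=\rho\,(y-1)\ge-2,\qquad y=(1+\Delta^2/h^*)/g.$$

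**A Poincaré inequality.** For bounded $F\in C^1$,
$$\operatorname{Var}F\le4\int vF'^2\,d\zeta.\tag{15}$$
In the variable $u=H^*(\zeta)$, the variance is the quadratic form of the kernel $u\wedge u'-uu'$ applied to $dF/du$. This kernel maps $\{u(1-u)\}^{-3/2}$ to $4\{u(1-u)\}^{1/2}$. Schur's test gives the bound $4\int v^2F'^2/h^*\,d\zeta$, and (15) follows from $h^*\ge v$.

Let $\phi=\min\{(1+\Delta^2/h^*)^{1/2},\sqrt5\}$ and $a=\mathbb E\sqrt\rho$. For fixed $\Delta$, the quantity $h^*(\phi-1)$ increases with $h^*$. Since $h^*\ge v$, $v\le1/4$ and $\Delta^2\le1$, it is at least $(\sqrt5-1)v\Delta^2$. Applying (15) to $\sqrt\rho$ and using $\sqrt\rho\le2a$ gives
$$\operatorname{Var}\sqrt\rho\le\int v\rho\Delta^2\,d\zeta\le0.81\cdot2a\,\mathbb E[\sqrt\rho\,(\phi-1)].\tag{16}$$

**The truncated score.** Let $f=[s]_{34}$, so that $\rho\{\min(y,18)-1\}\le f\le s$. Put $\tau=ag/(\phi\sqrt\rho)$. Since $y\ge\phi^2/g$ and $4a\phi/\sqrt\rho\le18$,
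$$\rho\min(y,18)\ge a\phi\sqrt\rho\,\min(1/\tau,4)\ge a\phi\sqrt\rho\,\{(1-\sqrt\tau)^2+2-\tau\}.$$
Take expectations and use $\mathbb Eg=1$:
$$\mathbb Ef\ge\tfrac12\,\mathbb E(1-\sqrt\tau)^2+2a\,\mathbb E[\sqrt\rho\,(\phi-1)]-\operatorname{Var}\sqrt\rho.$$
By (16), each of $\mathbb E(1-\sqrt\tau)^2$, $\mathbb E(\phi-1)$ and $\operatorname{Var}\sqrt\rho$ is $\lesssim\mathbb Ef$. As $g=\tau\phi\sqrt\rho/a$, we obtain $\mathbb E(1-\sqrt g)^2\lesssim\mathbb Ef$. Also,
$$f^2\lesssim\langle\log y\rangle\lesssim(1-\sqrt g)^2+(\phi-1).$$
Writing $\delta=\int|h-h^*|$, we have shown that $\delta^2\lesssim\mathbb Ef$ and $\mathbb Ef^2\lesssim\mathbb Ef$.

The score is rational of bounded degree in affine coordinates. So Lemma 3 applies with $\xi=0$ and absolute $m$, $R$ and $V$. Passing to $Z$ does not increase the Kullback–Leibler divergence. Hence the supremum of $\delta^2$ over $\mathcal S_\varepsilon$ has expectation
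$$\lesssim\log^2n\,\{\mathrm{KL}(C_0\|C_{A^*})+K/n+\varepsilon\}.$$

**Back to the copula.** We have $H\le e^\zeta$ and $1-H\le e^{-\zeta}$, and likewise for $H^*$. Hence $|\Delta|\le\min(\delta,e^{-|\zeta|})$, and
$$\sup|\log\rho|\le\int|\Delta|\,d\zeta\lesssim\delta\log(4/\delta).$$
By (2), the density of $(\zeta,X_2)$ is $ke^{-kx_2}\{h+H(1-H)(kx_2-1)\}$. Therefore
$$d_{TV}(C_A,C_{A^*})\lesssim\delta+\int|\Delta|\,d\zeta+\sup|\log\rho|\lesssim\delta\log(4/\delta).$$
The square of the last bound is $\lesssim\delta^2\log^2n+1/n$. Pinsker's inequality finishes the proof. ∎

### A.4. Splines

*Proof of Corollary 3.* Constants here depend on $d$, $\alpha$ and $b$.

**Upper bound.** Extend $\eta$ to a Hölder function on $\mathbb R^{d-1}$. Its spline quasi-interpolant has uniform error $O(h^\alpha)$, and its coefficients are within $o(1)$ of nearby values of $\eta$ [5]. For small $h$, the weights $\lambda_k$ are thus positive, and $\sum_k\lambda_km_k=\mathbf 1+O(h^\alpha)$.

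The matrix $\sum_k\lambda_km_km_k^\top$ is uniformly positive definite, since it approaches $\int ww^\top\eta$. Multiplying each $\lambda_k$ by $1+\beta\cdot m_k$, for a suitable $\beta=O(h^\alpha)$, restores the moment constraints. This gives $A^*\in\mathcal M$ with spectral density $\eta\{1+O(h^\alpha)\}$.

The same relative error holds for $\ell$ and for every $\ell_B$. By (2), the log-likelihood ratio is $O\{h^\alpha(d+|x|)\}$, whence $\mathrm{KL}(C_0\|C_{A^*})=O(h^{2\alpha})$. The lower bound on $\eta$ keeps $\kappa$ away from zero. Apply Proposition 1 and Theorem 2 with $K\asymp h^{1-d}$.

**Lower bound.** Let $\ell^\circ$ correspond to $\eta\equiv d$. Let $\psi\ne0$ be smooth with compact support in $(0,1)^{d-1}$. For $a\in h\mathbb Z^{d-1}\cap[1,2)^{d-1}$, put
$$\psi_a(x)=x_d\,\psi\big(\{(x_1,\dots,x_{d-1})/x_d-a\}/h\big).$$
These functions are supported on disjoint cones away from the faces of the orthant. By inclusion–exclusion, adding $(-1)^{d-1}\partial_{[d]}\psi_a$ to the density of $\mu$ adds $\psi_a$ to $\ell$ and preserves the margins.

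The spectral density equals $\ell_{[d]}$ up to a smooth positive factor and a smooth change of variables [6, Proposition 2.1]. Hence, for a small fixed $\epsilon>0$, all the functions
$$\ell^\circ+\epsilon h^{\alpha+d}\sum_a\sigma_a\psi_a,\qquad\sigma_a\in\{0,1\},$$
define members of $\mathcal C$.

On $|x|=1$ we have $\partial_B\psi_a=O(h^{-|B|})$, and the mean of $|\partial_{[d]}\psi_a|$ over its support has exact order $h^{-d}$. By (2), flipping $\sigma_a$ changes the density only on the corresponding cone. The change has exact order $h^{\alpha+d-1}$ in $L^1$, and it is $O(h^{2\alpha+d-1})$ in squared Hellinger distance. There are $\asymp h^{1-d}$ cones. Taking $nh^{2\alpha+d-1}$ to be a small constant, Assouad's lemma [19] gives a TVD risk of order at least $h^\alpha$. ∎
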